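# A Quadratic Lower Bound for Finding Where Greedy Change-Making First Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm does not always make change with the fewest coins. Pearson [P] shows that, for a system of n coins, the smallest amount on which it fails is one of O(n²) explicit candidates. If the coins have at most B bits, that amount can therefore be found in time n²·poly(B).

We prove that the exponent 2 is optimal, assuming the Strong Exponential Time Hypothesis. For no ε > 0 can one decide in time n^(2−ε)·poly(B) whether the greedy algorithm is optimal for every amount below the largest coin. The same conditional bound holds for finding the smallest counterexample and, when coins carry arbitrary costs, for deciding optimality on all amounts. We do not prove it for deciding optimality on all amounts with unit costs.

## 1 Introduction

To pay an amount greedily, we hand over the largest coin that fits and repeat. With coins 1, 2, 4, 5 this is best possible up to 7, but it pays 8 as 5+2+1 when 4+4 would do. Finding a best payment is NP-hard in general [L], so it is useful to know how far the greedy rule can be trusted.

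**Definition 1** A *coin system* is a finite set of positive integers containing 1. Write g(x) for the number of coins in the greedy representation of x. A *counterexample* is an amount x that can be paid with fewer than g(x) coins. The system is *canonical* if it has no counterexample, and *tight* [C] if it has none below its largest coin.

Chang and Gill [CG] and Kozen and Zaks [KZ] confined the smallest counterexample to a finite range, which gives pseudo-polynomial algorithms. Pearson [P] confined it to O(n²) candidates, each tested by one run of the greedy algorithm. This takes O(n³) arithmetic operations. It also takes only n²·poly(B) bit operations, since the remainder at least halves with each new denomination, and that denomination can be found by binary search.

Cai [C] gave an O(n²) canonicity test for systems already known to be tight. Chan and He [CH] give fast pseudo-polynomial algorithms for the optimal payments themselves. Gupta, Huang and Impagliazzo [GHI] show that computing a single greedy representation is P-complete. We know of no earlier superlinear lower bound, even a conditional one, for finding the smallest counterexample.

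**Definition 2** The *Strong Exponential Time Hypothesis* (SETH) [IP] states that for every η > 0 there is an r such that r-SAT on m variables cannot be solved in time O(2^((1−η)m)).

We will show that, under SETH, tightness cannot be decided in time n^(2−ε)·poly(B). Pearson's algorithm then has the best possible exponent for the task of finding the smallest counterexample. The proof does not use the 3SUM or (min,+)-convolution hypotheses, which have been refuted [AV].

Following Williams [W], we split the variables of a formula into two halves. Assignments to one half become gaps between large coins. Assignments to the other half become entries of a table made of smaller coins. The candidate formed from a gap and a table entry is a counterexample exactly when the two assignments together satisfy enough clauses.

The difficulty is that the smaller coins must have no counterexample of their own. Each sum of two coins forces further coins into the system, and a table of N entries can afford only N^(1+ε) coins in all. Section 3 solves this problem for vectors in lexicographic order. Section 4 turns the vectors into integers, and Section 5 adds the large coins.

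## 2 Closed sets and good gaps

**Definition 3** Let P be a finite set of integers, or of lexicographically ordered vectors, with least element 0. The *floor* of z ≥ 0 in P is the largest element of P not exceeding z. The *remainder* is z minus its floor. P is *closed* if the remainder of every sum of two elements of P lies in P. The *gap* after an element is its distance to the next one.

A coin system with 0 adjoined is closed exactly when no sum of two coins is a counterexample. This condition is used in [AA] and [C].

Let M(x) be the lexicographically greatest representation of x among those with fewest coins, larger coins being more significant. Pearson [P, Lemma 1] proves that every sub-multiset of M(x) equals M(y), where y is its value.

**Lemma 1** Let w be the smallest counterexample, let p₁ ≥ … ≥ p_h be the coins of M(w), and let r = w − p₁. Then p₁ is not the largest coin. If d is the gap after it, then

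(a) p₂, …, p_h is the greedy representation of r, and d ≤ r < d + p_h;

(b) no coin u with p₁ < u ≤ w satisfies g(w − u) ≤ g(r);

(c) if the system is closed, then h ≥ 3 and p₂ < d.

*Proof.* By Pearson's lemma and the minimality of w, every proper sub-multiset of M(w) is greedy. M(w) itself is not, so some coin above p₁ fits into w, while none fits into w − p_h. This gives (a). A coin u as in (b) would give a lexicographically greater representation with at most h coins. For (c), closure excludes h = 2, and then p₂ ≤ r − p_h < d. □

Call d > 0 *good* for a coin system if g(x) ≤ g(x + d) for all x ≥ 0. The next lemma is the argument behind the one-point theorem of Magazine, Nemhauser and Trotter [MNT].

**Lemma 2** In a canonical system with largest coin T, if d + u = MT with u ≥ 0 and g(u) ≤ M, then d is good.

*Proof.* Here g is subadditive, so g(x) + M = g(x + MT) ≤ g(x + d) + g(u). □

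## 3 A small closed set

Fix integers q₁ ≥ … ≥ q_k ≥ 2. Put Q₀ = 1, Q_t = q₁⋯q_t and N = Q_k. Constants hidden in O(·) depend only on k. We use the constants

J_s = 20s + 2 (0 ≤ s ≤ 3k), J = J_{3k}, θ = 1/J,

R = 10kJ(J+6), τ = 10k/R, Λ = R^(3k+2).

Note that θ = τ(J+6).

Our vectors have non-negative integer coordinates. The most significant coordinate has unit vector b. It is followed by *registers* 1, …, k. Register t consists of a *position* a, an *offset* j, and a *block* y of 2q_t coordinates, in that order. The block has *marks* numbered 1, …, q_t, each with a *guard* coordinate immediately above it. Within one register we write q for q_t.

The *letters* of a register are 1, 2, …, (Λ−1)q and Λq. The *word* of a position a is its greedy representation by letters, and len(a) is its length. A word consists of copies of Λq and at most two other letters. Every letter but the last is at least (Λ−1)q, and

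a/(Λq) ≤ len(a) < a/(Λq) + 2.

To obtain the word of a + a′, pool the two words and repeatedly replace two letters by the word of their sum, when that is different. Each step is a lexicographic increase, and only the greedy word admits no step.

A step on letters x ≥ x′ yields one letter or two. If it yields two, then x ≥ (Λ−1)q/2 and the smaller new letter is at most x′. That letter is at most q if x′ ≤ 2q. In particular len is subadditive, and the *loss* len(a) + len(a′) − len(a+a′) lies between 0 and 3.

**Definition 4** A vector is *admissible* if each register satisfies one of the following:

1. j ≥ 2 len(a);
2. j = 2 len(a) − 1 and the last letter of a is at most q;
3. j = 2 len(a) − 1, the last letter of a is 2q + 1 − i with 1 ≤ i ≤ q, and mark i of y is positive.

In the third case we call the register *marked*.

**Lemma 3** A sum of admissible vectors is admissible.

*Proof.* Admissibility says that the offset can supply two units to each letter, except that one unit suffices for a letter at most q, or for a letter at most 2q accompanied by its mark. We maintain such a supply through the steps above.

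If two letters merge, they bring at least two units. If two letters result, then x had two units, which we give to the larger new letter. The smaller inherits the units of x′, and it is at most q if there is only one. At the end, only the last letter can be as small as 2q. □

We group the coordinates into *layers* 0, …, 3k. Layer 0 is the b-coordinate, measured like a block. Each register supplies three layers, whose *values* are a, j\* = max(0, j − 2 len(a)), and y. Position and block values add under addition of vectors. The offset value of a sum exceeds the sum of the offset values by at most twice the loss.

For each *depth* s with 0 ≤ s ≤ 3k, put R_s = R^(s+1), and measure values as follows. Here |y| is the coordinate sum of y, and the zero value has price 0.

| | position a | offset j\* | block y |
|---|---|---|---|
| size μ | a/(Λq) | j\*/Λ | \|y\| |
| length len | len(a) | ⌈j\*/Λ⌉ | \|y\| |
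| weight w_s | Σ min(1, x/(R_s q)), over letters x > 2q of a | ⌊j\*/Λ⌋ + min(1, (j\* mod Λ)/R_s) | \|y\| |
| price | len(a) | max(1, w_s) | \|y\| |

In every layer the weight is at most the price, and μ − 1 ≤ w_s ≤ μ + 2.

For the values of consecutive layers, define the *norm* ν_s as the maximum, over these layers, of the price of a layer plus the weights of those above it. The empty list has norm 0. A nonzero list has norm at least 1, and norms do not increase with s.

**Lemma 4**

(a) Let z = v + κ with v and κ admissible, and let bars denote the values below some fixed layer. Then ν_s(z̄) ≤ max(1, ν_s(v̄) + ν_s(κ̄) + τ).

(b) If s′ < s, then ν_s ≤ ⌊ν_{s′}⌋ + τ. In each layer, μ ≤ ⌊w_{s′}⌋ + τ.

*Proof.* (a) If position weights counted all letters, no rewriting step would increase the total weight. Each word has at most one omitted letter, worth at most 2/R. So position weights are subadditive up to 4/R.

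The offset weight is a nondecreasing subadditive function of j\*. Allowing for the loss, offset weights are subadditive up to 6/R. These errors total at most τ.

Prices obey the same bounds, with one exception: both offset values may be zero while that of z is not. Then the loss is positive and the new price is 1, and

w_s(a + a′) + 1 ≤ len(a) + len(a′).

So this term of the maximum is covered by the two terms for the position layer just above. If that layer is not in the list, the term is 1.

(b) At depth s′, the fractional part of a weight comes from a last letter below R_{s′}q or a residue below R_{s′}. That piece contributes at most 1/R to w_s and to μ. Every other piece contributes at most 1 to each, and exactly 1 to w_{s′}. At most 2k layers have such a small piece. □

A *tree* is a set of admissible vectors specified by budgets. Each layer is reached with a *budget* c ≥ 0, determined by the values above it, and its value must have price at most c. Under the *ordinary rule* at depth s, the next budget is c minus the weight w_s of that value. Starting from c, the ordinary rule allows exactly the lists of norm at most c.

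We use two kinds of tree.

**Definition 5** K_s consists of the admissible vectors whose first nonzero value lies in layer s and which obey the following budgets. That first value has budget J_s, so its length is at most J_s. The next budget is max(0, φ), where

φ = (1+θ)(J_s − μ) − τ·len

is computed from the first value. After that the ordinary rule at depth s applies. Put K = {0} ∪ K₀ ∪ … ∪ K_{3k}.

**Definition 6** For an integer x ≥ 0, key(x) is the vector whose register t has position 1 + (⌊x/Q_{t−1}⌋ mod q_t), offset 2 and zero block.

For a nonempty set V of keys, Trie(V) is the following tree on layers 1, …, 3k. A register starts with budget 1 if the values in all earlier registers agree with those of some key in V, and with budget 0 otherwise. Within a register, the ordinary rule at depth 0 applies.

All values of a key have weight 0. Hence Trie(V) contains V and 0, grows with V, and has budgets no larger than the ordinary ones starting from 1. In particular b + Trie(V) ⊆ K₀. The largest element of K is 2b.

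**Lemma 5** Let z be admissible. Let P be a trie, with z zero in layer 0, or let P = K_s, with s the first nonzero layer of z. The floor of z in P is found by copying z until a value exceeds its budget c, truncating that value, and filling in zeros. The truncation is:

- for a position, its first ⌊c⌋ letters, with offset 2⌊c⌋;
- for an offset, the largest allowed value;
- for a block, ⌊c⌋ of its units, taking the required mark first if the register is marked, and then the most significant units.

After a truncation all budgets are below 1. The remainder is admissible, and its values are the differences of the values.

*Proof.* In a marked register the last letter has weight 0 and size at most 2/Λ. So if the position is allowed, the block has budget at least 1, and the mark can be taken. For a first value of K_s this follows from (1+θ)(1 − 2/Λ) − τJ ≥ 1.

In each case the truncation is the largest allowed choice not exceeding z. Under the ordinary rule it leaves a budget below 1. A truncated first value of K_s has μ ≥ J_s − 1/Λ, so φ < 1. In a trie, a budget below 1 means that agreement with every key has already failed. Thus nothing can follow the truncation, and we have the floor.

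What remains of the truncated register is either a suffix of the position word, of the same kind as in Definition 4, or has position 0. This gives the last assertion. □

The next lemma is the heart of the construction. It shows that the budgets J_s need only grow linearly from layer to layer.

**Lemma 6** K is closed. Moreover, if v lies in a trie and κ ∈ K∖K₀, the remainder of v + κ in that trie lies in K.

*Proof.* We may assume κ ∈ K_s. For the first assertion we may assume, by symmetry, that v ∈ K_{s′} with s′ ≤ s, so the floor is taken in K_{s′}. For the second, put s′ = 0.

Let z = v + κ have floor f and remainder r ≠ 0. Subscripts denote values in a layer. Above layer s, the vectors v, z and f have the same values. Let c be the budget at layer s, so c = J_s if s′ = s. Let ℓ ≥ s be the first nonzero layer of r, and let bars denote the values below layer ℓ. Then r̄ = z̄.

*Case ℓ > s.* Let p = ℓ − s + 1, and let Σ denote total size in layers s, …, ℓ. The budgets of κ and v give

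Σ(κ) + ν_ℓ(κ̄) ≤ J_s + 1 + p,  Σ(v) + ν_ℓ(v̄) ≤ c + 1 + p.

The budget of f after layer ℓ is below 1, so Σ(f) ≥ c − 2p − 1. (For a trie this is trivial. For s′ = s, use φ ≥ J_s − μ − 1.) Also Σ(z) ≤ Σ(v) + Σ(κ) + 1. Since μ(r_ℓ) = Σ(z) − Σ(f), Lemma 4(a) gives

μ(r_ℓ) + ν_ℓ(r̄) ≤ J_s + 4p + 5 ≤ J_ℓ − 2.

Hence len(r_ℓ) ≤ J_ℓ and ν_ℓ(r̄) ≤ φ(r), so r ∈ K_ℓ.

*Case ℓ = s.* Now layer s is truncated. Put Δ = μ(f_s) − μ(v_s). This is non-negative, since v_s is allowed. Let λ be the loss if layer s is a position, and 0 otherwise. By Lemma 5,

len(r_s) ≤ len(κ_s) − λ ≤ J_s,  μ(r_s) ≤ μ(κ_s) − Δ.

Therefore

φ(r) ≥ φ(κ) + (1+θ)Δ + τλ.  (1)

It remains to show that r̄ = 0 or ν_s(r̄) ≤ φ(r).

First suppose v̄ = 0. If λ = 0, then r̄ equals κ̄ except for a possibly smaller offset value, and we are done. If λ ≥ 1, then len(r_s) ≤ J_s − 1, so φ(r) ≥ 1. Lemma 4(a) and (1) finish this subcase.

Next suppose v̄ ≠ 0 and s′ < s. Put h = ⌊ν_{s′}(v̄)⌋ ≥ 1. The budget of v gives ⌊w_{s′}(v_s)⌋ + h ≤ ⌊c⌋, while μ(f_s) ≥ ⌊c⌋ − 1/Λ. By Lemma 4(b), Δ ≥ h − 2τ and ν_s(v̄) ≤ h + τ. Also ν_s(κ̄) ≤ max(0, φ(κ)) ≤ φ(κ) + τJ. Lemma 4(a) and (1) now give

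ν_s(r̄) ≤ φ(κ) + h + τ(J+2) = φ(κ) + h + θ − 4τ ≤ φ(r).

Finally suppose s′ = s. By symmetry and the first subcase, we may assume that v̄ and κ̄ are both nonzero. Then ν_s(r̄) ≤ φ(v) + φ(κ) + τ. The truncation removes size at least J_s − 1/Λ and length J_s, so

φ(r) − φ(v) − φ(κ) ≥ τJ_s − (1+θ)/Λ ≥ τ. □

We now build the table. Add a new most significant coordinate, with unit vector e. Let I consist of the integers in [0, 4N] together with, for t = 1, …, k, the multiples of Q_t in [(2t+2)N, (2t+4)N]. For x ∈ I define a subset C_x of K:

- C₀ = K;
- C_x = (b + Trie{key(x′) : x′ ≡ x mod Q_t}) ∪ {2b}, if Q_t ≤ x < Q_{t+1} with 0 ≤ t < k;
- C_x = {b + key(x), 2b}, if N ≤ x < 2N;
- C_x = {2b}, if x ≥ 2N.

Let H be the union of the sets xe + C_x. The table proper is the range N ≤ x < 2N. The rest is there to make H closed.

**Lemma 7** H is closed, and |H| = O(N·max_t q_t^(125t)).

*Proof.* Consider the sum of xe + u and x′e + u′.

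Suppose x′ = 0. If also x = 0, or if u + u′ ≥ 2b, the remainder lies in K because K is closed. Otherwise the remainder is taken in a trie, where Lemma 6 applies, or it equals u′.

Now let x′ ≥ x > 0, and let x̂ be the floor of x + x′ in I. Since u + u′ ≥ 2b, the remainder is

x″e + (u + u′ − 2b), where x″ = x + x′ − x̂ ≤ x.

If x″ = 0 this lies in K. Otherwise x + x′ > 4N, so u′ = 2b. We must show x″ ∈ I and u ∈ C_{x″}.

If x̂ < max I, then x″ < N. If x̂ = max I and x″ lies in the t-th range of I, then x, x′ and x̂ are multiples of Q_t, and so is x″. Thus x″ ∈ I, and we are done if u = 2b.

Otherwise x < 2N, so x̂ − x′ < 2N. If the gap after x̂ in I is Q_t, then x̂ and x′ are multiples of Q_{t−1}. So x″ ≡ x mod Q_{t−1} and x″ < Q_t. If x̂ = max I, then x″ is x or x − N. In either case C_x ⊆ C_{x″}.

For the size, let layer s belong to register t, taking t = 1 when s = 0. An element of K_s has O(N) choices of positions and offsets. It has at most 2J_s + 1 ≤ 125t block units, spread over O(q_t) coordinates. This bounds |K|.

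An element of Trie(V) follows a key, then has one more register with at most one letter and one block unit. So |Trie(V)| = O(|V|q₁²). The sets C_x with x > 0 therefore have O(Nq₁³) elements in all. □

Write e_ℓ for the unit vector of a coordinate ℓ.

**Lemma 8** Let z < z′ be consecutive elements of H. Let ℓ be the first coordinate in which they differ, and γ the difference there.

(a) If ℓ is a mark or guard, then z′ − z = e_ℓ − u, where u is admissible, supported below ℓ, and coordinatewise at most z.

(b) Otherwise z′ − z ≤ γe_ℓ. Moreover, for each 1 ≤ i ≤ γ, some element of H has ℓ as its first nonzero coordinate, with entry i.

*Proof.* (a) Add e_ℓ to z and erase everything below ℓ, except a required mark. The block of this vector is no larger in size than that of z′. So the vector lies in H, and it must be z′.

(b) For an offset coordinate or for b, we have γ = 1 and z′ vanishes below ℓ. For e, we have γ ≤ N and the lower part of z is 2b, the largest possible.

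For a position, γ is 1 or q. Let a and a′ be the two positions. The part of z′ below ℓ is at most an offset 2 len(a′) followed by zeros, while z has offset at least 2 len(a). This settles the case len(a′) ≤ len(a). Otherwise len(a′) = len(a) + 1, so a leaves a budget of at least 1, and z has offset at least 2 len(a) + Λ. (If z vanishes down to ℓ, it is the largest element of K below ℓ, and the same bound holds.)

The last assertion is immediate from the definitions. □

## 4 A canonical system that counts satisfied clauses

Take a CNF formula with clauses numbered 0, …, L−1. Divide the first half of its variables into k groups, where group t has at most log₂ q_t variables. Let 1, …, q_t list all assignments to group t, with repetitions if necessary. The positions of key(x) then specify an assignment to the first half, and every such assignment arises from some x with N ≤ x < 2N.

Let ζ be the admissible vector whose register t has position 2q_t + 1, offset 3, all guards 1 and all marks 0. Choose U = O(N) to be at least Σ_t(q_t + J + 8), and at least the coordinate sum of ζ and of every element of H. Put ω = 2U² + 3.

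The smallest coins are 1, ω, …, ω^(2L). For an integer D < ω^(2L), write |D| for its digit sum in base ω. Define

D_{t,i} = Σ ω^(2α), over the clauses α satisfied by assignment i to group t.

We give each coordinate ℓ an integer value E_ℓ, working upward. Let A_ℓ consist of the small coins and the values of the nonzero elements of H supported below ℓ. Let T_ℓ be its largest coin. Put

- E_ℓ = 8U·T_ℓ for a mark;
- E_ℓ = (8U + |D_{t,i}|)·T_ℓ − D_{t,i} for guard i of register t;
- E_ℓ = (8U + T_ℓ)·T_ℓ for every other coordinate.

Let A consist of the small coins and the values of all nonzero elements of H. From now on a vector also stands for its value.

Every coordinate below ℓ has value at most T_ℓ. So distinct vectors with coordinate sums at most 2U keep their lexicographic order, and they differ by more than ω^(2L). Hence A and each A_ℓ are closed: Lemma 7 covers sums of two vectors, and adding a small coin to a coin at least as large leaves the floor unchanged.

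An admissible vector with coordinate sum at most U is a sum of at most U coins. These are its letters, each with its offset and any required mark, and single units for the rest.

**Theorem 1** A is canonical.

*Proof.* We treat the systems A_ℓ by induction, ending with A. Suppose the current system has a counterexample, and use the notation of Lemma 1. Then h ≥ 3 and p₂ < d. We will show g(r − d) ≤ g(r), contradicting Lemma 1(b).

If p₁ is a small coin, d is a multiple of p₁. So d is good for the powers of ω up to p₁, which are the only coins involved.

Otherwise Lemma 8 describes d. Let ℓ be its leading coordinate.

Suppose ℓ is a mark or guard, and write E_ℓ = (8U + |D|)T_ℓ − D, with D = 0 for a mark. Then

d + (u + D) = (8U + |D|)T_ℓ,

and u + D is a sum of at most U + |D| coins of A_ℓ. By Lemma 2, d is good for A_ℓ. Since p₂ < d ≤ E_ℓ, both r and r − d are paid greedily within A_ℓ, as required.

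For any other coordinate, p₂ < γE_ℓ. So p₂ vanishes above ℓ and has entry at most γ − 1 there. By Lemma 8(b), the gap after p₂ is at most E_ℓ. As p₂, …, p_h is greedy, the coins p₃, …, p_h therefore belong to A_ℓ. Their sum is at least d − p₂ ≥ E_ℓ − 2U·T_ℓ, so there are at least T_ℓ of them. But g(r − d) ≤ r − d < p_h ≤ T_ℓ. □

For an assignment σ to the second half of the variables, put

F_σ = Σ_α ω^(2α+1) + k·Σ_{α satisfied by σ} ω^(2α).

Let new(x, σ) be the number of clauses satisfied by the assignment of key(x) but not by σ.

**Lemma 9** In A, the count g(ζ − key(x) + F_σ) differs by at most U² from |F_σ| + (ω−1)·new(x, σ).

*Proof.* Suppose the floor of an amount z is p + u, where p is a coin and u is admissible with coordinate sum at most U. Then g(z) = 1 + g(z − p − u). By subadditivity, g(z) and g(z − p) differ by at most U. We call this *stripping* p. In particular, if ℓ is a mark or guard and the floor of z begins at ℓ, we can strip E_ℓ.

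We process the registers from the top. Let key(x) have position i in register t. The current amount has position 2q + 1 − i, offset 1, all guards 1 and no marks, followed by the lower registers and an amount below ω^(2L).

Its floor has the same position and offset, so by admissibility the floor contains mark i. Strip the coin made of this position, offset and mark. Then strip the guards above guard i.

Let E and E′ be the values of mark i and guard i. We are left with E′ − E + z′, where z′ < E collects everything lower. The largest coin below E′ is T = J_{3t}E, and

E′ − E + z′ = (8U + |D_{t,i}| − 1)·T + (J_{3t} − 1)E + (z′ − D_{t,i}).

The last term is non-negative, because F_σ exceeds any sum of k numbers D_{t,i}. So the greedy algorithm takes exactly 8U + |D_{t,i}| − 1 copies of T. We then strip the copies of E and the remaining guards.

Register t has now disappeared, and D_{t,i} has been subtracted from the small amount. The register has contributed |D_{t,i}| coins, with error at most (q_t + J + 8)U. Writing D_t for the number subtracted at register t, the total count is within U² of

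Σ_t |D_t| + |F_σ − Σ_t D_t|.

In this subtraction, digit 2α borrows exactly when some group satisfies clause α and σ does not. The borrow stops at digit 2α + 1 and adds ω − 1 to the digit sum. □

## 5 A quadratic lower bound

We want to decide whether some assignment satisfies at least S clauses. For each σ, let S_σ be S minus the number of clauses satisfied by σ. We may assume S_σ ≥ 1, since otherwise the answer is yes.

Let T be the largest coin of A, and put

Y = 2Ne,

G_σ = |F_σ| + (ω−1)(S_σ − 1) + U² + 1,

d_σ = (G_σ − 1)T + Y + b − ζ − F_σ.

Since T − Y is a coin, Y is good for A by Lemma 2.

**Lemma 10** In A, the inequality g(z) ≤ g(z + d_σ) holds for all 0 ≤ z < Y if and only if new(x, σ) < S_σ for all x.

*Proof.* For 0 ≤ x < 2N put z_x = xe + b + ζ + F_σ, which is less than Y. Then

z_x + d_σ = (G_σ − 1)T + ((x + 2N)e + 2b).

The last term is a coin followed by a gap of e. Hence

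g(z + d_σ) = G_σ + g(z − z_x) for z_x ≤ z < z_x + e.

By subadditivity, the inequality holds throughout this range if and only if g(z_x) ≤ G_σ.

For z < z₀ the inequality always holds. After G_σ coins, the greedy payment of z + d_σ leaves an amount less than e and at least e − 2b. Since e = (8U + 2b)·2b, and 2b is the largest coin below e, this needs more than 2b > z further coins.

If x < N, then xe + b is a coin, so g(z_x) ≤ 1 + U + |F_σ| ≤ G_σ.

If N ≤ x < 2N, the floor of z_x is xe + b + key(x). By Lemma 9 and ω − 1 = 2U² + 2, we have g(z_x) ≤ G_σ exactly when new(x, σ) < S_σ. □

Now extend A to a system A⁺. First add a coin Z. Then, for each σ in turn, add one coin at distance d_σ above the last, followed by k + 3 coins at spacing Y. Choose Z to be the least multiple of T that exceeds both T and the sum of all these gaps. Every coin is then below 2Z. Note also that (k+3)Y > T.

**Lemma 11** A⁺ is tight if and only if no assignment satisfies S or more clauses.

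*Proof.* Below Z, the greedy counts of A and A⁺ agree.

Suppose some assignment satisfies at least S clauses. By Lemma 10, g(z) > g(z + d_σ) for some σ and some z < Y. Let u be the coin that ends the gap d_σ. The greedy algorithm pays u + z with 1 + g(z) coins. Starting from the coin u − d_σ needs only 1 + g(z + d_σ). So A⁺ is not tight.

Conversely, suppose there is no such assignment, but the smallest counterexample w lies below the largest coin. Use the notation of Lemma 1. By Theorem 1, Z ≤ w < 2Z. Lemma 1(a) then forces p₁ ≥ T and r < Z, and the other coins lie in A.

The gap d after p₁ is Z − T, or Y, or some d_σ. The first two are good for A, which contradicts Lemma 1(b). In the third case put z = r − d_σ < T and i = ⌊z/Y⌋. Then p₁ + d_σ + iY is a coin, and

g(z − iY) ≤ g(z − iY + d_σ) ≤ g(r),

by Lemma 10 and the goodness of Y. This again contradicts Lemma 1(b). □

**Theorem 2** Suppose that, for some ε > 0, tightness of a system of n coins with at most B bits each can be decided in time n^(2−ε)·poly(B). Then, for some η > 0, MAX-SAT with 2m variables and L clauses of any width can be solved in time 2^((1−η)2m)·poly(m, L). In particular, SETH is false.

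*Proof.* Assume ε < 1, and fix a small δ > 0. Let k be the least integer with δ(1 + 1/2 + … + 1/k) ≥ 1, and put

q_t = 2^⌈δm/t⌉.

The groups can hold the first m variables, and N = O(2^((1+δ)m)). Moreover q_t^t = O(2^(δm)) for every t. This is where we need the budgets to grow only linearly. By Lemma 7, and since there are 2^m assignments σ, the system A⁺ has

n = O(2^((1+126δ)m))

coins.

The small coins have O(L log U) bits. Each of the O(q₁) marks and guards adds O(log(L+U)) bits. Each of the other 2k + 2 coordinates multiplies the bit length by at most a constant. Hence B ≤ 2^(δm)·poly(m, L).

We can list A⁺ in time 2^((1+126δ)m)·poly(B), by testing the vectors counted in Lemma 7 against the definitions. For δ small enough, building A⁺ and testing its tightness take time 2^((2−ε/2)m)·poly(m, L). By Lemma 11 this decides whether S clauses can be satisfied. We try every S ≤ L. □

**Corollary 1** Assume SETH. For no ε > 0 can either of the following be done in time n^(2−ε)·poly(B):

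(a) finding the smallest counterexample of a coin system, or reporting that there is none;

(b) deciding, for coins with positive integer costs of at most B bits, whether the largest-coin-first payment has minimum cost for every amount.

*Proof.* The smallest counterexample determines tightness, which gives (a).

For (b), let X be the largest coin. Give it cost −X, and give every other coin cost 1. A cheapest payment uses X as often as possible, since the rest can then be paid at cost less than X. So the greedy algorithm is always optimal exactly when the system is tight. Adding twice its value to the cost of each coin makes all costs positive and changes no comparison between payments of the same amount. □

The corollary leaves one question open: the yes-or-no test of canonicity with unit costs. Our construction controls A⁺ only below its largest coin. It does show that, under SETH, a canonicity test running in time n^(2−ε)·poly(B) could not also locate the first failure, as Pearson's does.
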